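\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{bm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\gee}{\mathrm{GEE}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title{Nonlinear Quadratic Inference Functions and\\
Sharp Efficiency Bounds for Cluster Trials with\\
Unequal, Noninformative Cluster Sizes}
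\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized estimating equations (GEE) with the true intracluster correlation
(ICC) are the usual benchmark for efficiency in cross-sectional cluster
randomized trials. We determine how far any estimator can improve on this
benchmark. We assume that cluster sizes are bounded and independent of all other
cluster characteristics, that members are sampled independently from an arbitrary
cluster-specific distribution, and that adjustment is for cluster-level
covariates. We derive the semiparametric efficiency bound for the average
treatment effect. Under the usual nuisance rate condition, a doubly robust
quadratic inference function (QIF) built from within-cluster U-statistics comes
arbitrarily close to it. GEE attains the bound if and only if the best predictor
of the cluster mean is linear at every cluster size below the largest. In a random
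intercept model with at least two sizes greater than one, this requires normal
intercepts and normal errors. Our main theorem bounds the share of the loss from
unequal sizes that can be recovered, through an inequality that is sharp for every
size distribution and every ICC. The efficiency bound is never below the variance
of an equal-size trial with the same number of individuals. For some outcome
distributions it equals that variance, and under extreme imbalance the gain over
GEE can approach a factor of $1/\mathrm{ICC}$. For normal intercepts and errors of
finite variance, we find the exact limit of the bound as clusters grow and the ICC
shrinks in proportion. If the errors have infinite Fisher information, unequal
sizes cost nothing in this limit.
\end{abstract}

\tableofcontents
\newpage

%%====================================================================
\section{Introduction}

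In a cross-sectional cluster randomized trial (CRT), treatment is assigned to
groups and one outcome is recorded for each sampled member. The groups seldom have
the same size. The standard analysis uses generalized estimating equations (GEE)
with an exchangeable working correlation \citep{liang1986}, which weights each
cluster mean by its inverse variance. Even with the true intracluster correlation
(ICC), it is less precise than a trial that divides the same individuals equally
among the clusters. Sample size calculations allow for this loss
\citep{kerry2001, breukelen2007}. When only the conditional mean is modelled, GEE
with the true covariance is semiparametrically efficient
\citep{chamberlain1987, cheng2014}, which suggests that the loss is unavoidable.

Quadratic inference functions (QIF) combine several estimating equations by the
generalized method of moments \citep{qu2000}. \citet{yu2026} applied them to doubly
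robust pseudo-outcomes and asked when the result improves on doubly robust GEE
(DR-GEE). That paper found small gains in longitudinal designs and concluded that
no choice of basis matrices gives a gain in a cross-sectional one. Its argument is
that the two exchangeable scores of a cluster of size $n_i$ differ by the factor
$n_i-1$. This makes the moment conditions proportional when sizes are equal. It
does not cover unequal sizes, or scores that are nonlinear in the outcomes.

Weighting by size presumes that size is noninformative. Methods that dispense with
this presumption are given by \citet{bugni2022} and \citet{wang2024}. If size is
unrelated to the cluster, however, then the whole distribution of any $k$ members
is free of size, and not only the mean. For binary data this property is called
marginal compatibility, and maximum likelihood under it was developed by
\citet{stefanescu2003} and \citet{pang2007}. In multivariate meta-analysis,
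correlated secondary outcomes are known to improve linear estimators when studies
differ in precision \citep{jackson2017}. We know of no earlier result that says,
for general outcomes and over all estimators, when GEE can be improved and by how
much.

In this paper we answer both questions for bounded sizes that are independent of
the other cluster characteristics, conditionally independent members, and
cluster-level covariates. We derive the efficiency bound $v^*$ within each stratum
of treatment and covariates, and construct a nonlinear DR-QIF that approaches the
resulting bound for the average treatment effect (ATE). We show that the gain over
GEE is, up to a factor depending only on the sizes, a weighted sum of the gains of
the best predictor of the cluster mean over the best linear predictor. Our main
result, Theorem~\ref{thm:main}, is a sharp lower bound on $v^*$. It implies
\[
  0\;\le\; v_\gee-v^*\;\le\;
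  \Bigl(1-\frac{\nu}{\sigma_w^2}\Bigr)\,(v_\gee-v_\bal).
\]
Here $v_\gee$ is the variance of GEE with the true ICC, $v_\bal$ is the variance
under equal sizes, and $\sigma_w^2$ is the within-cluster variance. The number
$\nu\le\sigma_w^2$ is the least within-cluster variance of a U-statistic that
tracks the cluster mean. For some outcome distributions the entire loss
$v_\gee-v_\bal$ can be recovered. The sharp bound also becomes exact in the linear
mixed model with normal intercepts, as clusters grow and the ICC shrinks in
proportion. The place of $\nu$ is then taken by the reciprocal Fisher information
of the errors.

%%====================================================================
\section{Data Structure, Estimand, and Identification}
\label{sec:setup}

\subsection{Data Structure}

There are $N$ independent and identically distributed clusters, and we omit the
cluster index $i$ where possible. A cluster has baseline covariates $X$, treatment
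$A\in\{0,1\}$, size $n\ge1$, and individual records $O_1,\dots,O_n$. Covariates and
records take values in standard Borel spaces. The outcome is $Y_j=y(O_j)$ for a
known real function $y$. A record may be the outcome alone or may include other
measurements. Write
\[
  C=(A,X),\quad O^k=(O_1,\dots,O_k),\quad \bar Y_k=\frac1k\sum_{j\le k}Y_j,\quad
  p_k=\Prob(n=k),\quad \bar n=\E n .
\]
Sums over $k$ run over the set $\mathcal S=\{k:p_k>0\}$.

\subsection{Causal Estimand}

Let the random probability measure $F(a)$ be the distribution of records in the
cluster under treatment $a$. The ATE is
\[
  \theta_0=\E\Bigl[\int y\,dF(1)-\int y\,dF(0)\Bigr].
\]
Put $F=F(A)$, and call $\mu=\int y\,dF$ the cluster mean. Neither is observed.

\subsection{Identification Assumptions}

\begin{assumption}[Sampling within clusters]
\label{ass:sampling}
Given $(X,A,n,F(0),F(1))$, the records are independent draws from $F$. Also
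$\E Y_1^2<\infty$.
\end{assumption}

\begin{assumption}[No unmeasured confounding and overlap]
$(F(0),F(1))\perp A\mid X$, and $\pi(X)=\Prob(A=1\mid X)\in[\delta,1-\delta]$ for
some $\delta>0$.
\end{assumption}

\begin{assumption}[Bounded, noninformative size]
\label{ass:size}
The size $n$ is independent of $(X,A,F(0),F(1))$, and $M=\max\mathcal S$ is finite.
\end{assumption}

The model $\mathcal P$ consists of all laws of the observed data that arise in this
way. It places no further restriction on the law of $F$ given $C$. We regard the
records as the first $n$ terms of an infinite sequence $O_1,O_2,\dots$ that,
together with $(C,F)$, is independent of $n$.

\subsection{Nuisance Functions and Notation}

Let $Q_a(X)=\E(Y_1\mid A=a,X)$, $Q=Q_A(X)$ and $\tau=Q_1(X)-Q_0(X)$, so that
$\theta_0=\E\tau$. The cluster average of the doubly robust pseudo-outcomes
\citep{robins1994} is
\begin{equation}
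  \phi=\tau+\omega(\bar Y_n-Q),\qquad
  \omega=\frac{A}{\pi(X)}-\frac{1-A}{1-\pi(X)} .
  \label{eq:phi}
\end{equation}
The between- and within-cluster variances are $\sigma_b^2=\Var(\mu\mid C)$ and
$\sigma_w^2=\E[(Y_1-\mu)^2\mid C]$. They may depend on $C$, and we take both to be
positive at the true law. The ICC is $\rho=\sigma_b^2/(\sigma_b^2+\sigma_w^2)$.

\subsection{Optimally Weighted GEE Revisited}

For $a,b\ge0$ define
\begin{equation}
  G(a,b)=\min\Bigl\{\sum_k p_kw_k^2\Bigl(a+\frac bk\Bigr):\sum_kp_kw_k=1\Bigr\}
  =\Bigl(\sum_k\frac{p_k}{a+b/k}\Bigr)^{-1}.
  \label{eq:G}
\end{equation}
As a minimum of linear functions, $G$ is homogeneous and superadditive. Moreover
$G(a,0)=a$ and $G(0,b)=b/\bar n$. Hence
\[
  v_\gee:=G(\sigma_b^2,\sigma_w^2)\;\ge\;v_\bal:=\sigma_b^2+\sigma_w^2/\bar n .
\]
To each stratum-level variance $v=v(C)$ we attach the ATE-level variance
\begin{equation}
  V=\Var(\tau)+\E[\omega^2v(C)].
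  \label{eq:lift}
\end{equation}
Thus $V_\gee$ is the variance of $\tau+\omega w_n(\bar Y_n-Q)$ with the optimal
weights $w_k=v_\gee/(\sigma_b^2+\sigma_w^2/k)$. This is DR-GEE supplied with the
true variance components in every stratum. Likewise $V_\bal$ is the variance DR-GEE
would have if all clusters had size $\bar n$.

\begin{remark}[Linear QIF]
With fixed basis matrices, a constant working variance and correct nuisance models,
the DR-QIF of \citet{yu2026} is asymptotically a weighted sum of individual
pseudo-outcomes, with weights depending on size and position. By exchangeability and
\eqref{eq:G}, its asymptotic variance is at least $V_\gee$.
\end{remark}

%%====================================================================
\section{Construction of Nonlinear Scores}

A \emph{kernel of order $k$} is a square-integrable function $h(C,O^k)$ that is
symmetric in its $k$ records. For $j\ge k$, let $U_jh$ be the average of $h$ over
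all $k$-element subsets of the first $j$ records. Given a kernel of order $k\le M$
and a function $\alpha$ of the cluster size, define
\begin{equation}
  d[\alpha,h]=\ind\{n\ge k\}\,\bigl\{\alpha(n)-\E[\alpha(n)\mid n\ge k]\bigr\}\,
  \bigl\{U_nh-\E h\bigr\}.
  \label{eq:d}
\end{equation}
For $k>M$ put $d[\alpha,h]=0$.

\begin{proposition}[Validity of the scores]
Under Assumptions~\ref{ass:sampling}--\ref{ass:size}, $\E\,d[\alpha,h]=0$.
\end{proposition}

\begin{proof}
The records are exchangeable given $C$ and independent of $n$. Hence
$\E(U_nh\mid n)=\E h$ on $\{n\ge k\}$.
\end{proof}

Each score states that a within-cluster statistic is uncorrelated with a function
of size. Examples are the mean of $\log Y_j$ ($k=1$) and the sample variance
($k=2$). No propensity or outcome model is involved. All the scores vanish when
sizes are equal.

%%====================================================================
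\section{The Nonlinear DR-QIF Estimating Equations}

\subsection{Definition}

Choose $m$ pairs $(\alpha_r,h_r)$, and let $\bd\in\mathbb R^m$ collect their scores.
Let $\hat\bd_i$ be the value for cluster $i$ when the two expectations in
\eqref{eq:d} are replaced by the averages of $\alpha(n)$ and $U_nh$ over the
observed clusters of size at least $k$. Let $\hat\phi_i$ be \eqref{eq:phi} with
estimates $\hat\pi$ and $\hat Q_a$. The extended score is
$\bm g_i(\theta)=(\hat\phi_i-\theta,\hat\bd_i^T)^T$. Its centred sample covariance
$\bm C_N$ does not depend on $\theta$. The estimator minimizes
$\bar{\bm g}_N(\theta)^T\bm C_N^{-1}\bar{\bm g}_N(\theta)$.

\subsection{Closed-Form Solution}

To accommodate redundant scores, we allow a fixed constant $\zeta\ge0$ to be added
to the diagonal of the block $\bm C_{dd}$ of $\bm C_N$. Block inversion gives
\begin{equation}
  \boxed{\;
  \hat\theta=\frac1N\sum_{i=1}^N\bigl(\hat\phi_i-\hat\bbeta^T\hat\bd_i\bigr),
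  \qquad \hat\bbeta=(\bm C_{dd}+\zeta\bm I)^{-1}\bm C_{d\phi},\;}
  \label{eq:est}
\end{equation}
which we take as the definition in all cases.

%%====================================================================
\section{Asymptotic Theory}

\subsection{Regularity Conditions}

Let $\|\cdot\|$ denote the $L^2$ norm. Put $r_\pi=\|\hat\pi-\pi\|$ and
$r_Q=\sum_a\|\hat Q_a-Q_a\|$.

\begin{assumption}[Nuisance estimation and non-degeneracy]
\label{ass:nuis}
The nuisance estimates are cross-fitted over a fixed number of folds of clusters,
of nearly equal size. In each fold, $\hat\pi\in[\delta,1-\delta]$ and $r_Q=O_p(1)$.
The scores are fixed as $N\to\infty$, and $\Var(\bd)+\zeta\bm I$ is invertible.
\end{assumption}

\subsection{Double Robustness and Asymptotic Normality}

\begin{theorem}[Double robustness and normality]
\label{thm:dr}
Let Assumptions~\ref{ass:sampling}--\ref{ass:nuis} hold.
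\begin{enumerate}
\item[(i)] If $r_\pi\pto0$ or $r_Q\pto0$, then $\hat\theta\pto\theta_0$.
\item[(ii)] If both hold and $r_\pi r_Q=o_p(N^{-1/2})$, then
$\sqrt N(\hat\theta-\theta_0)\dto\mathcal N(0,V_{m,\zeta})$, where
\[
  V_{m,\zeta}=\Var(\phi-\bbeta^T\bd),\qquad
  \bbeta=\{\Var(\bd)+\zeta\bm I\}^{-1}\Cov(\bd,\phi).
\]
The sample variance of the summands in \eqref{eq:est} is then consistent for
$V_{m,\zeta}$.
\end{enumerate}
\end{theorem}

Complete proofs of this and all later results are in Appendix~\ref{app:proofs}.

\subsection{Semiparametric Efficiency Bound}

Fix a value of $C$, and take expectations conditionally on it. Call a family
$(h_k)_{k\in\mathcal S}$ of mean-zero kernels, with $h_k$ of order $k$,
\emph{feasible} if
\begin{equation}
  \sum_kp_k\,U_Mh_k=\bar Y_M-Q\quad\text{almost surely}.
  \label{eq:feasible}
\end{equation}
A cluster of size $k$ contributes $h_k$, and \eqref{eq:feasible} requires the
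contributions to add up to the outcome mean. GEE uses the feasible family
$h_k=w_k(\bar Y_k-Q)$. Define
\begin{equation}
  v^*=\min\Bigl\{\sum_kp_k\,\E h_k^2:\ (h_k)\text{ feasible}\Bigr\},
  \label{eq:vstar}
\end{equation}
and define $V^*$ by \eqref{eq:lift}. Lemma~\ref{lem:proj} shows that the minimum is
attained.

\begin{theorem}[Efficiency bound]
\label{thm:bound}
Let Assumptions~\ref{ass:sampling}--\ref{ass:size} hold at the law $P$.
\begin{enumerate}
\item[(i)] There is a family of smooth paths $(P_{\varepsilon,u})_{\varepsilon\ge0}$
in $\mathcal P$, starting at $P$ and indexed by $u$, such that every estimator
sequence $\tilde\theta_N$ satisfies
\[
  \sup_{J\ \mathrm{finite}}\ \liminf_{N\to\infty}\ \max_{u\in J}\
  N\,\E_{P_{1/\sqrt N,u}}\bigl\{\tilde\theta_N-\theta_0(P_{1/\sqrt N,u})\bigr\}^2
  \ \ge\ V^* .
\]
\item[(ii)] The estimators of Theorem~\ref{thm:dr}(ii) are regular along these
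paths. There is a single sequence $(\alpha_r,h_r)_{r\ge1}$, not depending on $P$,
whose first $m$ scores give $V_{m,1/m}\to V^*$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A cluster of size $k$ is a cluster of size $M$ with $M-k$ records missing completely
at random. We show that perturbations of the law of $F$ span all symmetric scores
of $M$ records. The bound then follows by inverting the information operator, as in
the missing data theory of \citet{robins1994}.
\end{proof}

The same quantity governs unbiased estimation with any number of clusters.

\begin{proposition}[Exact version for fixed sizes]
\label{prop:finite}
Consider one arm without covariates, with fixed sizes $n_1,\dots,n_N$ whose
empirical distribution is $(p_k)$. Among estimators that are unbiased for $\E\mu$
under every law of $F$ allowed by Assumption~\ref{ass:sampling}, the infimum of the
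variance at a given law is $v^*/N$.
\end{proposition}

%%====================================================================
\section{Efficiency Comparison}
\label{sec:comparison}

In this section we work within one stratum of $C$ under
Assumptions~\ref{ass:sampling}--\ref{ass:size}. The results pass to the ATE through
\eqref{eq:lift}. In particular, $V^*=V_\gee$ if and only if $v^*=v_\gee$ in almost
every stratum.

\subsection{When GEE Is Efficient}

Given $k$ records, the best predictor of $\mu$ and the best predictor that is linear
in the outcomes are
\[
  B_k=\E(\mu\mid O^k),\qquad
  L_k=Q+\frac{k}{k+\lambda}(\bar Y_k-Q),\qquad \lambda=\sigma_w^2/\sigma_b^2 .
\]
Their mean squared errors differ by $\E(B_k-L_k)^2$.

\begin{theorem}[Gain in estimation and gain in prediction]
\label{thm:pred}
Let $w_M$ be the optimal GEE weight of the largest size, and put
$\Delta=w_M^2\sum_kp_k(1-k/M)^2\,\E(B_k-L_k)^2$. Then
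\[
  p_M\,\Delta\;\le\;v_\gee-v^*\;\le\;\Delta .
\]
Hence $v^*=v_\gee$ if and only if $B_k=L_k$ almost surely for every
$k\in\mathcal S$ with $k<M$.
\end{theorem}

With equal sizes the condition is empty, so in that case the conclusion of
\citet{yu2026} extends to all estimators. With unequal sizes it is restrictive.
Linear prediction is a classical mark of conjugate and normal models
\citep{kagan1973, diaconis1979, lo1991}, and the arguments of that literature give
the following.

\begin{corollary}[Three characterizations]
\label{cor:char}
In (i) and (ii), let the record be the outcome alone, suppose that sizes vary, and
let $M'$ be the second largest size.
\begin{enumerate}
\item[(i)] For a binary outcome, $v^*=v_\gee$ if and only if the first $M'+1$ moments
of $\mu$ are those of a beta distribution.
\item[(ii)] Let $Y_j=b+e_j$, with i.i.d.\ errors independent of $b$, and let
$M'\ge2$. Then $v^*=v_\gee$ if and only if $b$ and $e_j$ are both normal.
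\item[(iii)] The equality $v^*=v_\gee$ holds for every bounded size distribution and
every square-integrable outcome $y(O_j)$ with positive variance components if and
only if $F$ is a Dirichlet process.
\end{enumerate}
\end{corollary}

\subsection{The Largest Possible Gain}

For a kernel $h$ of any order $k\ge1$, put
\[
  T_h=\E(h\mid F),\qquad D_h=k\{\E(h\mid F,O_1)-T_h\}.
\]
Within a cluster, $U_jh$ estimates $T_h$, with average variance asymptotic to
$\E D_h^2/j$ as $j\to\infty$ \citep{hoeffding1948}. Define
\begin{equation}
  \nu=\inf\bigl\{\E D_h^2:\ \Cov(T_h,\mu)=\sigma_b^2\bigr\}.
  \label{eq:nu}
\end{equation}
The constraint says that the regression of $T_h$ on $\mu$ has slope one. The choice
$h=Y_1$ shows that $0\le\nu\le\sigma_w^2$. The number $\nu$ does not depend on the
size distribution.

\begin{theorem}[Sharp lower bound]
\label{thm:main}
For every law of $F$ and every bounded size distribution,
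\begin{equation}
  v^*\;\ge\;G(\sigma_b^2,\nu)+\frac{\sigma_w^2-\nu}{\bar n}
  \;\ge\;\frac{\nu}{\sigma_w^2}\,v_\gee+\Bigl(1-\frac{\nu}{\sigma_w^2}\Bigr)v_\bal .
  \label{eq:main}
\end{equation}
For every bounded size distribution and all values $\sigma_b^2>0$, $\sigma_w^2>0$ and
$\nu\in[0,\sigma_w^2]$, there is a law with these values, with the outcome as the
only record, for which the first inequality is an equality. If sizes vary and $k_0$
is the smallest, then $v^*=v_\bal$ if and only if $\mu$ is almost surely a function
of $O^{k_0}$.
\end{theorem}

\begin{proof}[Proof sketch]
Given $F$, expand each $h_k$ into $T_{h_k}$, first-order terms and an orthogonal
remainder. One direction in the space of first-order terms determines how strongly
$T_{h_k}$ follows $\mu$. Noise in that direction, of variance $\nu$, must receive the
same weights as the cluster effect, which costs $G(\sigma_b^2,\nu)$. The remaining
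noise is best pooled over individuals, which costs $(\sigma_w^2-\nu)/\bar n$.
\end{proof}

\begin{corollary}[Variance ratio]
\label{cor:ratio}
Let $\mathrm{CV}$ be the coefficient of variation of $n$. Then $v^*\ge v_\bal$ and
\[
  \frac{v_\gee}{v^*}\le
  \min\Bigl\{1+\mathrm{CV}^2,\ \frac1\rho,\ \frac{\sigma_w^2}{\nu}\Bigr\}.
\]
For each $\rho\in(0,1)$, the supremum of $v_\gee/v^*$ over bounded size
distributions and laws with ICC $\rho$ is $1/\rho$.
\end{corollary}

\begin{remark}[Design]
If $\bar n$ is an integer, the inequality $v^*\ge v_\bal$ says that equal sizes are
optimal among noninformative designs with that mean size. This holds for every
outcome distribution and allows nonlinear estimators. The last bound in
Corollary~\ref{cor:ratio} limits the gain however unequal the sizes are.
\end{remark}

\subsection{Mixed Models with Normal Intercepts}

The laws that give equality in \eqref{eq:main} are specially constructed. The next
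result shows that the same expression gives the efficiency bound of an ordinary
mixed model when clusters are large and the ICC is small.

Let the cluster size be $\ell n$, where $\ell$ is a positive integer and $n$ has a
fixed bounded distribution. Let
\begin{equation}
  O_j=b+e_j,\qquad Y_j=y(O_j),\qquad b\sim\mathcal N(0,\kappa^2/\ell),
  \label{eq:lmm}
\end{equation}
where $\kappa>0$ and the errors are i.i.d.\ copies of $e$, independent of $b$. Write
$\mu(x)=\E\,y(x+e)$ and $\sigma^2=\Var\,y(e)$. Let $I\in(0,\infty]$ be the Fisher
information of $e$ for location. We assume that $\sigma^2>0$, that $\mu(\cdot)$ has a
nonzero derivative at $0$, and that for some $K<\infty$
\begin{equation}
  \|y(x+e)\|\le K\exp(K|x|)\ \text{ for all }x,\qquad
  \lim_{x\to0}\|y(x+e)-y(e)\|=0 .
  \label{eq:ycond}
\end{equation}
These conditions hold for additive cluster effects, $y(x)=x$, and for multiplicative
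ones, $y(x)=\exp(x)$, whenever $y(e)$ has finite positive variance.

\begin{theorem}[Exact limit for large clusters]
\label{thm:lmm}
In this setting put $a=\kappa^2\mu'(0)^2$ and $\nu_\infty=\mu'(0)^2/I$. Let $G$ and
$\bar n$ refer to the distribution of $n$. As $\ell\to\infty$,
\[
  \ell v^*\to G(a,\nu_\infty)+\frac{\sigma^2-\nu_\infty}{\bar n},\qquad
  \ell v_\gee\to G(a,\sigma^2),\qquad
  \ell v_\bal\to a+\frac{\sigma^2}{\bar n}.
\]
U-statistics of order one suffice to approach the first limit. If $I=\infty$, then
$v^*/v_\bal\to1$.
\end{theorem}

\begin{remark}[Interpretation]
The proof splits the outcome as $y=h+(y-h)$, where $h$ is chosen to estimate the
cluster effect efficiently. Cluster averages of $h$ receive inverse variance weights,
and $y-h$ is pooled over individuals. The mixed model only guides the choice of $h$.
The resulting estimator is consistent throughout $\mathcal P$, whether or not
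treatment acts as a location shift.
\end{remark}

In canonical generalized linear mixed models the sample mean is already sufficient
for the cluster effect, and little can be recovered when the intercept variance is
small.

\begin{proposition}[Logistic and Poisson models]
\label{prop:glmm}
Let the record be a Bernoulli or Poisson outcome whose canonical parameter is a
normal cluster intercept with variance $s^2$. Then $\nu/\sigma_w^2\ge1-s^2$.
Consequently $v_\gee-v^*\le s^2(v_\gee-v_\bal)$ for every bounded size distribution.
\end{proposition}

%%====================================================================
\section{Numerical Illustration}

Table~\ref{tab:gain} evaluates the first inequality in \eqref{eq:main} for three
size distributions with mean $50$. The entries are computed from the formula and are
not simulation results. By Theorem~\ref{thm:main}, each is the largest possible value
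of $v_\gee/v^*$ at the stated parameters. Each is also the limiting ratio in
Theorem~\ref{thm:lmm} for $y(x)=x$, $a=0.02$, $\sigma^2=0.98$ and the error
distribution named in the column heading.

\begin{table}[ht]
\centering
\small
\caption{Largest variance ratio $v_\gee/v^*$ at $\rho=0.02$ and $\bar n=50$.}
\label{tab:gain}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccccc}
\toprule
 & & \multicolumn{5}{c}{$\nu/\sigma_w^2$}\\
\cmidrule(lr){3-7}
 & & $1$ & $4/5$ & $1/2$ & $1/3$ & $0$\\
Sizes (probabilities) & CV & Normal & $t_5$ & Laplace & Gamma(3) & Exponential\\
\midrule
25, 75 (0.5, 0.5)  & 0.5 & 1.00 & 1.01 & 1.02 & 1.03 & 1.07\\
20, 170 (0.8, 0.2) & 1.2 & 1.00 & 1.03 & 1.09 & 1.14 & 1.30\\
10, 410 (0.9, 0.1) & 2.4 & 1.00 & 1.08 & 1.25 & 1.41 & 2.09\\
\bottomrule
\end{tabular}
\end{table}

%%====================================================================
\section{Discussion}

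Under Assumptions~\ref{ass:sampling}--\ref{ass:size}, a cross-sectional trial can be
analysed more efficiently than by DR-GEE with the true ICC. A large gain requires
two things: markedly unequal sizes, and a statistic that measures the cluster effect
more precisely than the sample mean does. Theorem~\ref{thm:main} says exactly how
much is possible given both.

The gain rests on Assumption~\ref{ass:size}. GEE needs only the mean outcome to be
free of size. If the mean is free of size but other features of the distribution are
not, the nonlinear estimator can be inconsistent. It is therefore best suited to
studies in which sizes are set by sampling or logistics unrelated to the clusters.

Several questions remain open. Our limit theory fixes the law and the scores as $N$
grows, so it does not measure the cost of estimating $\bbeta$ from few clusters, a
cost visible in the simulations of \citet{yu2026}. Individual-level covariates may be
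included in the records, but the model does not use their balance across arms or let
treatment depend on them. Unbounded sizes, sizes that depend on $X$, and further
levels of nesting are also not covered.

%%====================================================================
\appendix
\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:dr} (Double Robustness and Normality)}

\textit{Step 1: The added scores.}
For one score, let $\bar\alpha$ and $\bar U$ be the two estimated centring constants.
Both are within $O_p(N^{-1/2})$ of their targets. The average of $\hat d_i-d_i$ is
minus the product of these two errors, times the proportion of clusters with
$n_i\ge k$. Hence
\[
  \frac1N\sum_i\hat\bd_i=\frac1N\sum_i\bd_i+O_p(N^{-1}),\qquad
  \frac1N\sum_i|\hat\bd_i-\bd_i|^2\pto0,
\]
and $\bm C_{dd}\pto\Var(\bd)$.

\textit{Step 2: Consistency.}
We follow the cross-fitting argument of \citet{chernozhukov2018}. Given the training
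folds,
\[
  \E\hat\phi-\theta_0=\E\Bigl[(\pi-\hat\pi)\Bigl\{\frac{Q_1-\hat Q_1}{\hat\pi}
  +\frac{Q_0-\hat Q_0}{1-\hat\pi}\Bigr\}\Bigr],
\]
which is at most $r_\pi r_Q/\delta$ in absolute value. Also $\|\hat\phi\|=O_p(1)$.
Under (i), Chebyshev's inequality gives $N^{-1}\sum_i\hat\phi_i\pto\theta_0$. Since
$\hat\bbeta=O_p(1)$ and $N^{-1}\sum_i\hat\bd_i\pto0$, part (i) follows.

\textit{Step 3: Normality.}
We have $\|\hat\phi-\phi\|\le(1+\delta^{-1})r_Q+\|(\hat\omega-\omega)(\bar Y_n-Q)\|$.
Under (ii) the last term is $o_p(1)$, because $\hat\omega-\omega$ is bounded and tends
to zero in $L^2$. Therefore $N^{-1}\sum_i(\hat\phi_i-\phi_i)=o_p(N^{-1/2})$ and
$N^{-1}\sum_i(\hat\phi_i-\phi_i)^2\pto0$. It follows that $\hat\bbeta\pto\bbeta$ and
\[
  \hat\theta-\theta_0=\frac1N\sum_i(\phi_i-\theta_0-\bbeta^T\bd_i)+o_p(N^{-1/2}).
\]
The central limit theorem and the law of large numbers give (ii). \qed

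\subsection{A Projection Lemma}

Work in one stratum. Let $\mathcal H$ be the Hilbert space of mean-zero kernels of
order $M$. For $s\in\mathcal H$ put $s_k=\E(s\mid O^k)$.

\begin{lemma}
\label{lem:proj}
There is $s^*\in\mathcal H$ such that $(s_k^*)$ is feasible and attains
\eqref{eq:vstar}. Every feasible family satisfies
\begin{align}
  \sum_kp_k\E(h_ks_k)&=\E\{(\bar Y_M-Q)s\}\quad\text{for all }s\in\mathcal H,
  \label{eq:grad}\\
  \sum_kp_k\E h_k^2-v^*&=\min_{s\in\mathcal H}\sum_kp_k\E(h_k-s_k)^2.
  \label{eq:dist}
\end{align}
\end{lemma}

\begin{proof}
By exchangeability, $\E(s\,U_Mh_k)=\E(sh_k)=\E(s_kh_k)$, which gives \eqref{eq:grad}.
Define $\mathcal Ks=\sum_kp_kU_Ms_k$. The same identity gives
$\E(s'\mathcal Ks)=\sum_kp_k\E(s'_ks_k)$. So $\mathcal K$ is self-adjoint on
$\mathcal H$, with spectrum in $[p_M,1]$. Put
\[
  s^*=\mathcal K^{-1}(\bar Y_M-Q)=\sum_{j\ge0}(1-\mathcal K)^j(\bar Y_M-Q).
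\]
Then $(s_k^*)$ is feasible. Subtracting \eqref{eq:grad} for $(s_k^*)$ from
\eqref{eq:grad} for $(h_k)$ shows that $(h_k-s_k^*)$ is orthogonal to every $(s_k)$
in the inner product weighted by $p_k$. Pythagoras' theorem gives both minimality and
\eqref{eq:dist}.
\end{proof}

The series can be formed in all strata at once, using conditional expectations given
$(C,O^k)$. Thus $s^*$ is a measurable function of $(C,O^M)$, with
$\|s^*\|\le\|\bar Y_M-Q\|/p_M$.

\subsection{Proofs of Theorem~\ref{thm:bound} and Proposition~\ref{prop:finite}}

In Steps 1--4 expectations are unconditional and $s_k=\E(s\mid C,O^k)$.

\textit{Step 1: Paths.}
Let $\Pi_c$ be the law of $F$ given $C=c$. Let $f$ be a measurable function of one
record with values in $[1,2]$, and write $Ff=\int f\,dF$. Let $\Pi_c^f$ be the image of
the measure $(Ff)^M\,\Pi_c(dF)$ under the map $F\mapsto f\,dF/Ff$. Mixing $M$-fold
product measures over $\Pi_c^f$ gives a measure with density
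$f^{\otimes M}=\prod_{j\le M}f(O_j)$ relative to the law of $O^M$ given $C=c$. Its mass
is $z_f(c)=\E(f^{\otimes M}\mid C=c)$.

Take finitely many such functions $f_r$ and bounded functions $q_r(c)\ge0$. For small
$\varepsilon\ge0$, replace $\Pi_c$ by the probability measure
\[
  \Bigl\{1-\varepsilon\sum_rq_r(c)z_{f_r}(c)\Bigr\}\Pi_c
  +\varepsilon\sum_rq_r(c)\,\Pi_c^{f_r}.
\]
The conditional law of $O^M$ is then multiplied by $1+\varepsilon s$, where
\begin{equation}
  s=\sum_rq_r(C)\{f_r^{\otimes M}-z_{f_r}(C)\}.
  \label{eq:s}
\end{equation}
Also multiply the law of $X$ by $1+\varepsilon t(X)$, with $t$ bounded and of mean
zero. Keep $\pi$ and the size distribution fixed. The resulting law lies in
$\mathcal P$ and has density $(1+\varepsilon t)(1+\varepsilon s_n)$ relative to $P$.
The scores $u=t+s_n$ are bounded and form a convex cone.

\textit{Step 2: The span of the scores.}
For any bounded $f$, the function $3/2+xf$ takes values in $[1,2]$ when $|x|$ is
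small. The leading coefficient of the polynomial $x\mapsto(3/2+xf)^{\otimes M}$ is
$f^{\otimes M}$, which is therefore a linear combination of the products used in
Step~1. By polarization, so is every symmetrized product of $M$ bounded functions.
Hence the functions \eqref{eq:s} span a dense subspace of the kernels of order $M$
with conditional mean zero given $C$. In particular
\[
  \psi^*=\tau-\theta_0+\omega s_n^*
\]
lies in the closed linear span of the scores.

\textit{Step 3: The lower bound.}
Along a path from Step~1, the derivative of $\theta_0$ at $\varepsilon=0$ is
\[
  \E(\tau t)+\E\{\omega(\bar Y_M-Q)s\}.
\]
By \eqref{eq:grad} this equals $\E(\psi^*u)$. So $\psi^*$ is the efficient influence
function, and $\E\psi^{*2}=V^*$. The local asymptotic minimax theorem
\citep[Theorem~25.21]{vaart1998} states that, when the scores form a convex cone, the
left side in (i) is at least the second moment of the efficient influence function.
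This proves (i).

\textit{Step 4: Regularity and approximation.}
The family $(\bar Y_k-Q)$ is feasible, so \eqref{eq:grad} gives
$\E(\phi u)=\E(\psi^*u)$ for every score $u$. Each function $d[\alpha,h]$ has mean zero
along each path, because its size factor is centred and $n$ remains independent of the
records. So $\E(\bd u)=0$. Thus $\phi-\theta_0-\bbeta^T\bd-\psi^*$ is orthogonal to all
scores. This gives $V_{m,\zeta}\ge V^*$, and regularity follows from Le Cam's third
lemma.

Put $\eta_k=\omega(s_k^*-\bar Y_k+Q)$. These are mean-zero kernels with
$\sum_kp_kU_M\eta_k=0$. With $\alpha_k(n)=\ind\{n=k\}-(p_k/p_M)\ind\{n=M\}$, it follows
that
\begin{equation}
  \psi^*-(\phi-\theta_0)=\eta_n=\sum_{k<M}d[\alpha_k,\eta_k].
  \label{eq:span}
\end{equation}
Fix countable algebras that generate the $\sigma$-fields of $C$ and of a record.
Enumerate all pairs $(\alpha,h)$ in which $\alpha$ is the indicator of one size and $h$
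is the symmetrized indicator of a product of sets from these algebras. For each order,
such kernels span a dense subspace under every law. The map $d[\alpha,h]$ is bilinear
and $L^2$-continuous in $h$. By \eqref{eq:span}, for each $\varepsilon>0$ some finite
coefficient vector $\bbeta_0$ therefore has
$\Var(\phi-\bbeta_0^T\bd)\le V^*+\varepsilon$. Since $\bbeta$ minimizes
$\Var(\phi-\bbeta^T\bd)+\zeta|\bbeta|^2$, we get
$V_{m,1/m}\le V^*+\varepsilon+|\bbeta_0|^2/m$ for all large $m$. This proves (ii).

\textit{Step 5: Fixed sizes.}
Let $\tilde\theta$ be unbiased with finite variance at the given law. Along a path from
Step~1 the likelihood ratio is $\prod_i(1+\varepsilon s_{n_i})$, a polynomial in
$\varepsilon$ with bounded coefficients. Differentiating the unbiasedness identity gives
\[
  \Cov\Bigl(\tilde\theta,\sum_is_{n_i}\Bigr)=\E\{(\bar Y_M-Q)s\}.
\]
By Step~2 this extends to all $s\in\mathcal H$. For $s=s^*$ the right side is $v^*$ and
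the sum has variance $Nv^*$. Hence $\Var(\tilde\theta)\ge v^*/N$.

Conversely, take bounded kernels $h_k$ for $k<M$, and define
$h_M=p_M^{-1}(\bar Y_M-\sum_{k<M}p_kU_Mh_k)$ pointwise. Then $N^{-1}\sum_ih_{n_i}$ is
unbiased under every law. Its variance $N^{-1}\sum_kp_k\Var(h_k)$ tends to $v^*/N$ as
$h_k\to s_k^*$ in $L^2$ for $k<M$. \qed

\subsection{Proofs of Theorem~\ref{thm:pred} and Corollary~\ref{cor:char}}

\textit{Step 1: The discrepancy of the GEE family.}
Let $h_k=w_k(\bar Y_k-Q)$ with the optimal weights, which are proportional to
$k/(k+\lambda)$. For $j>k$ we have $\E(Y_j\mid O^k)=B_k$, so
\[
  \E(h_M\mid O^k)=w_M\Bigl\{\frac kM(\bar Y_k-Q)+\Bigl(1-\frac kM\Bigr)(B_k-Q)\Bigr\}.
\]
With $L_k$ in place of $B_k$, the right side equals $h_k$, because
\[
  \frac kM+\Bigl(1-\frac kM\Bigr)\frac{k}{k+\lambda}
  =\frac{k(M+\lambda)}{M(k+\lambda)}=\frac{w_k}{w_M}.
\]
Hence $R_k:=h_k-\E(h_M\mid O^k)=w_M(1-k/M)(L_k-B_k)$, and $\Delta=\sum_kp_k\|R_k\|^2$.

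\textit{Step 2: The two bounds.}
Substituting $h_M+s$ for $s$ in \eqref{eq:dist} gives
\[
  v_\gee-v^*=\min_{s\in\mathcal H}
  \Bigl\{p_M\|s\|^2+\sum_{k<M}p_k\|R_k-s_k\|^2\Bigr\}.
\]
The choice $s=0$ gives the upper bound. If $p_M=1$ there is nothing more to prove.
Otherwise put $x=p_M/(1-p_M)$. Since $\|s_k\|\le\|s\|$, the expression in braces is at
least
\[
  \sum_{k<M}p_k\bigl(x\|s_k\|^2+\|R_k-s_k\|^2\bigr)
  \ge\frac{x}{1+x}\sum_{k<M}p_k\|R_k\|^2=p_M\Delta .
\]
This proves Theorem~\ref{thm:pred}.

\textit{Step 3: Binary outcomes.}
Note first that if $B_k$ is affine in $\bar Y_k$, then it equals $L_k$. Let $k=M'$, and
let $q_j$ be the probability of a given binary sequence of length $k+1$ with $j$ ones.
The identity $B_k=L_k$ says that
\[
  q_{j+1}\{\lambda(1-Q)+k-j\}=q_j(\lambda Q+j),\qquad j=0,\dots,k .
\]
All coefficients are positive, so these equations determine the law of $k+1$ outcomes.
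The mixing law $\mathrm{Beta}(\lambda Q,\lambda(1-Q))$ satisfies them. Hence $\mu$ shares
its first $k+1$ moments with this beta law. Conversely, if those moments are the moments
of a beta law, the first $k+1$ outcomes are beta-binomial. Then
$B_j=\E(Y_{j+1}\mid O^j)$ is affine in $\bar Y_j$ for every $j\le k$. This proves (i).

\textit{Step 4: Random intercepts.}
Normality gives linear prediction. For the converse, centre $b$ and $e_j$, and put
$k=M'\ge2$ and $z=k/(k+\lambda)$. The identity $B_k=L_k$ says that
$\E\{(1-z)b-z\bar e_k\mid O^k\}=0$. Multiply by $\exp(\mathrm i\sum_jt_jY_j)$ and take
expectations. Near the origin the characteristic functions of $b$ and $e_1$ do not vanish,
and their logarithmic derivatives satisfy
\[
  (1-z)\Lambda_b(t_1+\dots+t_k)=\frac zk\sum_{j\le k}\Lambda_e(t_j).
\]
Both functions are continuous and vanish at $0$. Keeping one nonzero argument shows that
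they are proportional. Keeping two shows that they are additive near $0$, hence linear
there. So both characteristic functions agree with normal ones near $0$. All moments are
then normal moments, which determine the distributions. This proves (ii).

\textit{Step 5: All outcomes.}
A Dirichlet process has linear posterior means. Conversely, suppose that equality always
holds. Then $B_k=L_k$ for all $k$ and all outcomes with positive variance components.
So each such centred outcome is an eigenvector of $y\mapsto\E\{y(O_2)\mid O_1\}$, with its
ICC as eigenvalue. The same is automatic for an outcome with a vanishing variance
component. A linear map for which every vector is an eigenvector is scalar. Hence all
nonconstant outcomes share one ICC, which lies in $(0,1)$, and so share one $\lambda$.
Applying $B_k=L_k$ to indicators gives
\[
  \Prob(O_{k+1}\in\cdot\mid O^k)
  =\frac{\lambda\,\Prob(O_1\in\cdot)+\sum_{j\le k}\ind\{O_j\in\cdot\}}{\lambda+k}.
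\]
A sequence with these predictive distributions is a sample from a Dirichlet process
\citep{blackwell1973}. This proves (iii). \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:ratio}}

\textit{Step 1: Expansion given $F$.}
Let $h$ have order $k$, and write $D_h=D_h(F,O_1)$. Given $F$ the records are i.i.d., so
\begin{equation}
  h=T_h+\frac1k\sum_{j\le k}D_h(F,O_j)+\text{remainder},
  \label{eq:hoeff}
\end{equation}
with all terms orthogonal. Hence
\begin{equation}
  \E h^2\ge\|T_h\|^2+\|D_h\|^2/k .
  \label{eq:bessel}
\end{equation}
Replacing $h$ by $U_jh$ changes neither $T_h$ nor $D_h$, since a fraction $k/j$ of the
$k$-element subsets contain the first record. So the pairs $(T_h,D_h)$, over kernels of
all orders, form a linear space. For a feasible family write $T_k$ and $D_k$ for
$T_{h_k}$ and $D_{h_k}$. Then \eqref{eq:feasible} implies
\begin{equation}
  \sum_kp_kT_k=\mu-Q,\qquad\sum_kp_kD_k=Y_1-\mu .
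  \label{eq:constraints}
\end{equation}

\textit{Step 2: The direction that carries the cluster effect.}
Put $c(h)=\Cov(T_h,\mu)/\sigma_b^2$. By \eqref{eq:nu} and scaling,
$\nu\,c(h)^2\le\|D_h\|^2$ for every kernel, and $\nu$ is the largest such constant. If
$\nu>0$, then $D_h\mapsto c(h)$ is a well-defined linear functional of norm
$\nu^{-1/2}$. The Riesz representation theorem gives a function $\xi(F,O_1)$ with
\begin{equation}
  \|\xi\|^2=\nu,\qquad \E(\xi D_h)=\nu\,c(h)\quad\text{for every kernel }h .
  \label{eq:xi}
\end{equation}
This parallels the construction of Stein kernels by \citet{courtade2019}. If $\nu=0$,
then \eqref{eq:xi} holds with $\xi=0$.

\textit{Step 3: The inequalities.}
Take a feasible family, and put $c_k=c(h_k)$ and $D_k^\perp=D_k-c_k\xi$. By
Cauchy--Schwarz and \eqref{eq:xi},
\[
  \|T_k\|^2\ge c_k^2\sigma_b^2,\qquad\|D_k\|^2=c_k^2\nu+\|D_k^\perp\|^2 .
\]
By \eqref{eq:constraints}, $\sum_kp_kc_k=1$ and $\sum_kp_kD_k^\perp=Y_1-\mu-\xi$.
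Taking $h=Y_1$ in \eqref{eq:xi} shows that $\|Y_1-\mu-\xi\|^2=\sigma_w^2-\nu$. Hence
\[
  \sigma_w^2-\nu\le\Bigl(\sum_kp_k\|D_k^\perp\|\Bigr)^2
  \le\bar n\sum_kp_k\|D_k^\perp\|^2/k .
\]
Together with \eqref{eq:bessel} and \eqref{eq:G}, this gives
\[
  \sum_kp_k\E h_k^2\ \ge\ \sum_kp_kc_k^2\Bigl(\sigma_b^2+\frac\nu k\Bigr)
  +\sum_kp_k\frac{\|D_k^\perp\|^2}{k}
  \ \ge\ G(\sigma_b^2,\nu)+\frac{\sigma_w^2-\nu}{\bar n}.
\]
This is the first inequality in \eqref{eq:main}. With $x=\nu/\sigma_w^2$, superadditivity
gives $G(\sigma_b^2,\nu)\ge x\,G(\sigma_b^2,\sigma_w^2)+(1-x)\sigma_b^2$, which yields the
second.

\textit{Step 4: Sharpness.}
Let $\nu_0\in[0,\sigma_w^2]$ be the prescribed value. Put $\lambda_0=\nu_0/\sigma_b^2$ and
$\gamma=2(\sigma_b^2+\nu_0)^{1/2}$. Draw a cluster risk
$q\sim\mathrm{Beta}(\lambda_0/2,\lambda_0/2)$, or $q$ uniform on $\{0,1\}$ if $\nu_0=0$.
Given $q$, let the $Z_j$ be i.i.d.\ Bernoulli$(q)$. Set
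\[
  O_j=Y_j=\gamma Z_j+e_j .
\]
Here the $e_j$ are i.i.d., independent of $q$ and the $Z_j$, with mean zero and variance
$\sigma_w^2-\nu_0$. Take them to be zero if this variance is zero. Otherwise take them
two-valued, with a gap different from $\gamma$. Then $Y_j$ determines $(Z_j,e_j)$. Since
$\gamma^2\Var(q)=\sigma_b^2$ and $\gamma^2\E\{q(1-q)\}=\nu_0$, the variance components are
as prescribed.

The kernel $\gamma Z_1$ shows that $\nu\le\nu_0$. Suppose that $\nu_0>0$. For any kernel,
$T_h$ is a polynomial in $q$, and differentiating the likelihood gives
$q(1-q)T_h'(q)=\E\{D_h(Z_1-q)\mid q\}$. Integration by parts against the beta density
gives $\Cov(T_h,q)=\E\{q(1-q)T_h'(q)\}/\lambda_0$. Therefore
\[
  \Cov(T_h,\mu)=\lambda_0^{-1}\E\{D_h\,\gamma(Z_1-q)\}
  \le\lambda_0^{-1}\nu_0^{1/2}\|D_h\|=\sigma_b^2\,\nu_0^{-1/2}\|D_h\| .
\]
Thus $\nu=\nu_0$ in all cases. Let $(w_k)$ attain $G(\sigma_b^2,\nu_0)$. The family
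\[
  h_k=w_k\gamma(\bar Z_k-\tfrac12)+(k/\bar n)\,\bar e_k
\]
is feasible, and $\sum_kp_k\E h_k^2=G(\sigma_b^2,\nu_0)+(\sigma_w^2-\nu_0)/\bar n$.

\textit{Step 5: Full recovery.}
By \eqref{eq:constraints} and Cauchy--Schwarz, $\sum_kp_k\|T_k\|^2\ge\sigma_b^2$, with
equality only if every $T_k=\mu-Q$. Likewise
$\sum_kp_k\|D_k\|^2/k\ge\sigma_w^2/\bar n$, with equality only if every
$D_k=(k/\bar n)(Y_1-\mu)$. If $v^*=v_\bal$, the minimizing family satisfies both
equalities and has no remainder in \eqref{eq:hoeff}. So
\begin{equation}
  h_k=\mu-Q+(k/\bar n)(\bar Y_k-\mu).
  \label{eq:full}
\end{equation}
As $k_0<\bar n$, we can solve this equation at $k=k_0$ for $\mu$ in terms of $O^{k_0}$.
Conversely, if $\mu$ is a function of $O^{k_0}$, then $\mu=B_k$ for all $k\ge k_0$. In
that case \eqref{eq:full} defines a feasible family with
$\sum_kp_k\E h_k^2=v_\bal$. This completes the proof of Theorem~\ref{thm:main}.

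\textit{Step 6: The variance ratio.}
By \eqref{eq:main}, $v^*\ge v_\bal\ge\sigma_b^2$ and $v^*\ge(\nu/\sigma_w^2)v_\gee$. The
weights $w_k=k/\bar n$ in \eqref{eq:G} give $v_\gee\le(1+\mathrm{CV}^2)v_\bal$. The weights
$w_k=1$ give $v_\gee\le\sigma_b^2+\sigma_w^2$. These prove the three bounds. Finally take
the law of Step~4 with $\nu_0=0$, and sizes $1$ and $M$ with $p_M=M^{-1/2}$. As
$M\to\infty$, $v_\gee\to\sigma_b^2+\sigma_w^2$ and $v^*=v_\bal\to\sigma_b^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lmm} (Large Clusters)}

We use the following characterization \citep[Section~4.4]{huber1981}. The Fisher
information $I$ is the supremum of $\{\E h'(e)\}^2/\E h(e)^2$ over compactly supported
$C^1$ functions $h$ with $\E h(e)^2>0$. It is finite if and only if $e$ has an absolutely
continuous density $f$ with $\int(f'/f)^2f<\infty$, and it then equals that integral.

\textit{Step 1: Preliminaries.}
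Differentiability at $0$ and \eqref{eq:ycond} give $|\mu(x)-\mu(0)|\le K'|x|\exp(K|x|)$
for some $K'$. By dominated convergence, $\ell\sigma_b^2\to a$ and
$\sigma_w^2\to\sigma^2$. The limits of $\ell v_\gee=G(\ell\sigma_b^2,\sigma_w^2)$ and
$\ell v_\bal$ follow. Also, by superadditivity, $G(a,x)-x/\bar n$ is nondecreasing in $x$.

\textit{Step 2: Lower bound.}
Suppose that $I<\infty$, and let $h$ be a bounded kernel. Differentiating
$T_h(b)=\int h(o)\prod_jf(o_j-b)\,do$ gives $T_h'(b)=-\E\{D_h\,(f'/f)(e_1)\mid b\}$. Hence
$\E T_h'(b)^2\le I\|D_h\|^2$. The Gaussian Poincar\'e inequality gives
\[
  \Cov(T_h,\mu)^2\le\sigma_b^2\Var(T_h)\le\sigma_b^2\,(\kappa^2/\ell)\,I\,\|D_h\|^2 .
\]
This extends to all kernels, because $T_h$ and $D_h$ are $L^2$-continuous in $h$. So
$\nu\ge\nu_\ell:=\ell\sigma_b^2/(\kappa^2I)$. The same bound is trivial when $I=\infty$.
Theorem~\ref{thm:main}, applied to the sizes $\ell n$, and the monotonicity in Step~1 give
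\[
  \ell v^*\ge G(\ell\sigma_b^2,\nu_\ell)+\frac{\sigma_w^2-\nu_\ell}{\bar n}
  \longrightarrow G(a,\nu_\infty)+\frac{\sigma^2-\nu_\infty}{\bar n}.
\]

\textit{Step 3: Upper bound.}
Given $\varepsilon>0$, choose a compactly supported $C^1$ function $h$ with
$\E h'(e)=\mu'(0)$ and $\sigma_h^2:=\Var\,h(e)\le\nu_\infty+\varepsilon$. Put $r=y-h$, and
let $(w_k)$ attain $G(a,\sigma_h^2)$. To a cluster of size $\ell k$ assign the average over
its members of
\[
  w_kh(O_j)+(k/\bar n)\,r(O_j),
\]
minus its expectation. This family is feasible, since both sets of weights have mean one.

The function $x\mapsto\E h(x+e)$ is Lipschitz, with derivative $\mu'(0)$ at $0$. So
$x\mapsto\E r(x+e)$ has derivative zero at $0$. By dominated convergence, $\ell$ times the
variance of the conditional mean of the cluster average given $b$ tends to $w_k^2a$. By
\eqref{eq:ycond}, $\ell$ times its expected conditional variance tends to
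\[
  \frac{w_k^2\sigma_h^2}{k}+\frac{2w_k}{\bar n}\Cov\{h(e),r(e)\}
  +\frac{k}{\bar n^2}\Var\,r(e).
\]
Average over $k$, and use $2\Cov\{h(e),r(e)\}+\Var\,r(e)=\sigma^2-\sigma_h^2$. This gives
\[
  \limsup_{\ell\to\infty}\ell v^*\le G(a,\sigma_h^2)+\frac{\sigma^2-\sigma_h^2}{\bar n}.
\]
By Step~1 we may replace $\sigma_h^2$ by $\nu_\infty+\varepsilon$. Letting
$\varepsilon\to0$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:glmm} (Logistic and Poisson Models)}

Let $b\sim\mathcal N(b_0,s^2)$ be the canonical parameter and $\mu(b)$ the conditional
mean. Then $\Var(Y_1\mid b)=\mu'(b)$. In both models $|\mu''|\le\mu'$ and $\log\mu'$ is
concave. With $Z$ standard normal, define
\[
  t(x)=s^2\int_0^1\E\,\mu'\bigl(b_0+u(x-b_0)+s\sqrt{1-u^2}\,Z\bigr)\,du .
\]
Then $|t'|\le t$. The Gaussian covariance identity states that
$\Cov\{g(b),\mu(b)\}=\E\{t(b)g'(b)\}$ for smooth $g$ with square-integrable derivative. In
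particular $\sigma_b^2=\E(t\mu')$, while $\sigma_w^2=\E\mu'$.

For a bounded kernel, $T_h'(b)=\E\{D_h(Y_1-\mu)\mid b\}$. Hence
\[
  \Cov(T_h,\mu)^2=[\E\{t(b)(Y_1-\mu)D_h\}]^2\le\E(t^2\mu')\,\|D_h\|^2,
\]
and by continuity the bound holds for all kernels. Let $\tilde\E$ denote expectation under
the law of $b$ reweighted by $\mu'(b)/\E\mu'$. Then
\[
  \frac{\nu}{\sigma_w^2}\ge\frac{\{\E(t\mu')\}^2}{\E(t^2\mu')\,\E\mu'}
  =1-\frac{\tilde\E(t-\tilde\E t)^2}{\tilde\E t^2}.
\]
The negative log density of the reweighted law has second derivative at least $s^{-2}$. For
such a law, the inequality of \citet{brascamp1976} gives
$\tilde\E(t-\tilde\E t)^2\le s^2\,\tilde\E(t')^2\le s^2\,\tilde\E t^2$. So
$\nu/\sigma_w^2\ge1-s^2$, and the second claim follows from \eqref{eq:main}. \qed

%%====================================================================
\end{document}
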